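# Deep Network Approximation through a Narrow Inner-Function: The Optimal Slope

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with few intrinsic parameters first sends its input through an inner-function shared by all targets. One output suffices for $L^p$-approximation, because large errors can be confined to a thin region, but the network is then very steep. We determine how steep it must be for any number $m<d$ of outputs. Among networks with Lipschitz constant $\Lambda$, the best $L^p$-error for $1$-Lipschitz targets on $[0,1]^d$ is $\Lambda^{-\beta/p+o(1)}$, where

$$\beta=J\quad\text{if } m=2J,\qquad\qquad \beta=J+\frac{p+J}{p+d-J-1}\quad\text{if } m=2J+1 .$$

The lower bound holds for every continuous inner-function. ReLU networks with two intrinsic parameters attain the exponent, and for even $m$ they are optimal up to a constant. In high dimension, shared features therefore help in pairs: an $L^2$-error $\varepsilon$ costs a slope of about $\varepsilon^{-(d+1)}$ with one output, $\varepsilon^{-2}$ with two, $\varepsilon^{-2d/(d+3)}$ with three, and $\varepsilon^{-1}$ with four.

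## 1 Introduction

Adapting a large network to a new task is cheap when most of it can stay frozen. Shen, Yang, and Zhang (2022) studied this through the architecture

$$\phi=\phi_{f,\mathcal R}\circ\phi_{\rm out}\circ\phi_f\circ\phi_{\rm in}.\tag{1}$$

The **inner-function** $\phi_{\rm in}$ and the **outer-function** $\phi_{\rm out}$ do not depend on the target $f$. The parameters of the other two maps are called **intrinsic**. They proved that very few intrinsic parameters are needed.

Their first two theorems use very different inner-functions. The one for the $L^\infty$-norm has $3^d$ outputs. The one for the $L^p$-norm has a single output, and the network may be wrong on a *trifling region* around the walls of a grid. That region is made as thin as the error bound requires. The network must cross it continuously, so a thinner region means a steeper network.

This suggests a question. *If the inner-function has $m$ outputs, how steep must the network be to reach a given accuracy?*

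By the **slope** of a network we mean the Lipschitz constant of the function it computes. We place no constraint on its separate parts. The answer is then unaffected by a continuous change of coordinates in the feature space, and it measures what is lost by passing through $m$ real numbers. For $m\ge d$ nothing is lost, since $\phi_{\rm in}$ can be the identity. For $m<d$ we prove three results.

- We give a lower bound on the error in terms of the slope. It holds for all continuous activation functions, all network sizes, and any number of intrinsic parameters (Theorem 2.1).
- For even $m$, we attain the bound up to a constant with two intrinsic parameters. The exponent does not depend on $d$ (Theorem 2.2).
- For odd $m$, we attain the exponent by a multiscale thick embedding, again with two intrinsic parameters (Theorem 2.3).

Section 2 states and discusses the theorems, and Section 3 concludes. The appendices contain the proofs.

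## 2 Main results and further interpretation

### 2.1 Main results

Throughout, $I=[0,1]^d$, $1\le m<d$, and $p\in[1,\infty)$. We write $\operatorname{Lip}(F)$ for the Euclidean Lipschitz constant of a map $F$ on $I$. Set

$$J=\lfloor m/2\rfloor,\qquad \beta=\begin{cases}J,& m\text{ even},\\[2pt] J+\dfrac{p+J}{p+d-J-1},& m\text{ odd}.\end{cases}$$

In the lower bound, everything after the inner-function may depend on the target in an arbitrary way.

**Theorem 2.1.** *There is $c=c(d,m,p)>0$ with the following property. For any continuous $\phi_{\rm in}:I\to\mathbb R^m$ and any $\Lambda\ge1$, there is a coordinate function $f(x)=x_i$ such that*

$$\|H\circ\phi_{\rm in}-f\|_{L^p(I)}\ge c\,\Lambda^{-\beta/p}$$

*for every $H:\mathbb R^m\to\mathbb R$ with $\operatorname{Lip}(H\circ\phi_{\rm in})\le\Lambda$.*

The upper bounds use networks of the form

$$\phi_{v,b}(x)=\phi_{\rm out}\big(\phi_{\rm in}(x),v\big)+b .$$

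This is (1) with $\phi_f(z)=(z,v)$ and $\phi_{f,\mathcal R}(y)=y+b$. Only $v$ and $b$ are intrinsic.

**Theorem 2.2.** *Let $m$ be even. For any $\Lambda\ge1$ there are ReLU networks $\phi_{\rm in}:\mathbb R^d\to\mathbb R^m$ and $\phi_{\rm out}:\mathbb R^{m+1}\to\mathbb R$ such that every $1$-Lipschitz $f:I\to\mathbb R$ admits $v,b\in\mathbb R$ with*

$$\operatorname{Lip}(\phi_{v,b})\le\Lambda,\qquad \|\phi_{v,b}-f\|_{L^p(I)}\le C(d,m,p)\,\Lambda^{-\beta/p}.$$

**Theorem 2.3.** *Let $m$ be odd and $\eta>0$. Then the conclusion of Theorem 2.2 holds with the error bound $C(d,m,p,\eta)\,\Lambda^{-\beta/p+\eta}$.*

Equivalently, the least slope compatible with an error $\varepsilon$ is $\varepsilon^{-p/\beta+o(1)}$. For $p=2$ and $d>m$ the first exponents are as follows.

| outputs $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| exponent of $1/\varepsilon$ | $d+1$ | $2$ | $\frac{2d}{d+3}$ | $1$ | $\frac{d-1}{d+1}$ | $\frac23$ |

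### 2.2 Further interpretation

#### 2.2.1 Connection to transfer learning

Regard $\phi_{\rm in}$ as a frozen feature extractor. By Theorem 2.1, if it has fewer than $d$ outputs, then high accuracy on the $d$ coordinate tasks already forces high sensitivity to input perturbations. For example, Theorem 2.1 of Shen, Yang, and Zhang (2022) reaches the error $5\sqrt d\,2^{-n}$ with one output. For $d\ge2$ and large $n$, any such construction has slope at least $c\,2^{n(p+d-1)}$ for some target. With a second output, $C\,2^{np}$ suffices.

It matters that the slope is measured from input to output. Suppose instead that the Lipschitz constants of $\phi_{\rm in}$ and $H$ had product at most $\Lambda$. The joint range of the $d$ coordinate approximants would be covered by $C(\Lambda/\varepsilon)^m$ balls of radius $\varepsilon$. Comparing volumes would force an error of at least $c\Lambda^{-m/(d-m)}$. That exponent tends to $0$ as $d$ grows, whereas $\beta/p\ge J/p$.

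#### 2.2.2 Error analysis

Here is an informal account of $\beta$. Two outputs can hold a position in a tree of nested cubes. Near a wall the position moves toward the root, so it becomes imprecise without becoming wrong. At a given scale this happens on a fraction of about $1/\Lambda$ of the inputs. With $J$ independent trees, all are imprecise on a fraction $\Lambda^{-J}$.

The inputs on which all trees are imprecise lie near a set of dimension $d-J$. A spare output can be used to locate them to precision $h$. The trees may then move $1/h$ times faster, and these inputs contribute $h^p(h/\Lambda)^J$ to the $p$-th power of the error.

Doing so requires $h^{-(d-J)}$ disjoint $J$-dimensional sheets in $\mathbb R^{2J+1}$. Some inputs must pass from one sheet to another, and with an optimal packing they contribute $\Lambda^{-J-1}h^{-(d-m)}$. Balancing the two contributions gives $\beta$.

#### 2.2.3 Related work

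Trifling regions can be removed by taking medians in a wider network (Lu et al., 2021; Siegel, 2023). Zhang (2026) gives sharp rates for networks whose parameters depend affinely on a short target-dependent vector. These works count parameters rather than slope.

The closest results concern autoencoders. Batson et al. (2021) describe topological obstructions to reconstruction. Kvalheim and Sontag (2024) show that such obstructions can be confined to a set of small measure. Kvalheim and Sontag (2025) use the Borsuk–Ulam theorem to bound the uniform error when the latent dimension is too small. Lui et al. (2018) bound the retrieval precision of Lipschitz encoders, and Cohen et al. (2022) study widths with separately Lipschitz encoders and decoders. We know of no earlier determination of the error in terms of the Lipschitz constant of the composition.

Our tools have the following sources.

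- Lemma A.1 is the sharpened van Kampen–Flores theorem; see Blagojević, Frick, and Ziegler (2014). We include a proof by their constraint method.
- Lipschitz maps with a large image that factor through a tree go back to Kaufman (1979). Coding by products of trees appears in Lang and Schlichenmaier (2005) and Buyalo, Dranishnikov, and Schroeder (2007). Random shifts of dyadic grids are used as in Arora (1998).
- The exponent for packing sheets is due to Kolmogorov and Barzdin (1967) for graphs and to Gromov and Guth (2012) for complexes. Proposition B.3 iterates the two-scale general position argument of Gromov and Guth, at a scale that varies with position. Naor and Neiman (2012) also apply the local lemma scale by scale.

## 3 Conclusion

We have found the exponent relating slope and $L^p$-error for every number $m<d$ of shared features and every $p\in[1,\infty)$. Two intrinsic parameters attain it, and more do not improve it. For odd $m$, our bounds differ by a factor $\Lambda^{o(1)}$. The constants depend on $d$, and we have not estimated the number of frozen parameters or studied training.

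## A Proofs of main theorems

We first prove the lower bound. We then deduce the upper bounds from an auxiliary result, Theorem A.2, which is proved in Appendix B.

### A.1 Notations

- $|\cdot|$ is the Euclidean norm, and $y_+=\max\{y,0\}$ entrywise.
- The constants $c,C$, and those implicit in $\lesssim$, $\asymp$, and $O(1)$, depend only on $d,m,p$, and on the integer $t$ when it is present.
- For a map $F$ between metric spaces, $\operatorname{lip}F(x)$ is the infimum of the Lipschitz constants of $F$ on neighborhoods of $x$.
- $B(z,s)$ is the closed ball with center $z$ and radius $s$.

### A.2 Proof of Theorem 2.1

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^{m+3}$.

**Lemma A.1.** *For any continuous $F:\Delta\to\mathbb R^m$ there are disjoint index sets $S,T$ with $|S|=\lceil m/2\rceil+1$ and $|T|=J+1$, and vectors $\mu,\nu\in\Delta$ supported in $S,T$ respectively, such that $F(\mu)=F(\nu)$.*

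*Proof.* The set $\{z\in\mathbb R^{m+3}:\sum z_i=0,\ \sum|z_i|=2\}$ is a centrally symmetric $(m+1)$-sphere. On it, the map

$$z\mapsto\big(F(z_+)-F((-z)_+),\ \operatorname{median}(z_1,\dots,z_{2J+3})\big)\in\mathbb R^{m+1}$$

is continuous and odd. By the Borsuk–Ulam theorem it has a zero $z$. Among the first $2J+3$ entries of $z$, at most $J+1$ are positive and at most $J+1$ are negative. If $m$ is odd there is one more entry, which we make nonnegative by replacing $z$ with $-z$ if necessary. Take $\mu=z_+$ and $\nu=(-z)_+$, and enlarge their supports to the stated sizes. ∎

*Proof of Theorem 2.1.* Take any $H_1,\dots,H_d$ with $\operatorname{Lip}(H_i\circ\phi_{\rm in})\le\Lambda$, and set

$$u=(H_i\circ\phi_{\rm in})_{i=1}^d,\qquad e(x)=|u(x)-x|,\qquad E=\int_Ie^p,\qquad L=\sqrt d\,\Lambda+1 .$$

Both $u$ and $e$ are $L$-Lipschitz. Since $E^{1/p}$ is at most the sum of the $d$ coordinate errors, it suffices to prove $E\gtrsim L^{-\beta}$.

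**Step 1: A random configuration.** As $m+2\le d+1$, we can fix $m+3$ interior points of $I$, any $m+2$ of which are affinely independent. Let $Y_1,\dots,Y_{m+3}$ be independent and uniform in the balls of radius $\kappa$ around them. Write $Y_\mu=\sum\mu_iY_i$ and $\sigma_S=\operatorname{conv}\{Y_i:i\in S\}$. For a small constant $\kappa$, the balls lie in $I$, and $\operatorname{dist}(\sigma_S,\sigma_T)\ge4\kappa$ for all $S,T$ as in Lemma A.1.

Apply that lemma to $\mu\mapsto\phi_{\rm in}(Y_\mu)$. In every outcome there are $S,T$ and points

$$x\in\sigma_S,\quad y\in\sigma_T\qquad\text{with}\qquad u(x)=u(y),\quad|x-y|\ge4\kappa.\tag{2}$$

For fixed $\mu$, some $\mu_i$ is at least $1/(m+3)$, so $Y_\mu$ has density at most $C$. Hence $\mathbb P(e(Y_\mu)\ge a)\lesssim a^{-p}E$.

Let $\sigma$ be one of the random simplices, of dimension $k$, and let $0<a\le\kappa$. There is a deterministic set of $O((L/a)^k)$ vectors $\mu$ for which the points $Y_\mu$ always form an $a/(2L)$-net of $\sigma$. Therefore

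$$\mathbb P\big(\max_\sigma e\ge a\big)\lesssim L^ka^{-k-p}E.\tag{3}$$

**Step 2: Even $m$.** Both simplices in (2) have dimension $J$, and $\max\{e(x),e(y)\}\ge\kappa$. Summing (3) over the finitely many simplices gives $1\lesssim L^JE$.

**Step 3: Odd $m$.** Now $\dim\sigma_S=J+1$ and $\dim\sigma_T=J$. Let $0<h\le\kappa$. By (3), the case $e(y)\ge h$ has probability $\lesssim L^Jh^{-J-p}E$.

If $e(y)<h$, then $|u(x)-y|<h$ and $e(x)\ge3\kappa$. So some point $Y_\mu$ of the $h/(2L)$-net of $\sigma_S$ satisfies

$$e(Y_\mu)\ge\kappa\qquad\text{and}\qquad\operatorname{dist}(u(Y_\mu),\sigma_T)\le2h .$$

An $h$-net of $\sigma_T$ and the density bound show that $\sigma_T$ passes within $2h$ of a fixed point with probability $\lesssim h^{d-J}$. Moreover, $\sigma_T$ is independent of $Y_\mu$, because $S\cap T=\emptyset$. This case thus has probability $\lesssim(L/h)^{J+1}E\,h^{d-J}$. Adding the two cases,

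$$1\lesssim E\,\big(L^Jh^{-J-p}+L^{J+1}h^{d-2J-1}\big).$$

For $h=\kappa L^{-1/(p+d-J-1)}$, both terms in parentheses are $\asymp L^\beta$. ∎

### A.3 Proofs of Theorems 2.2 and 2.3

It is enough to approximate the identity map.

**Theorem A.2.** *Let $t\in\mathbb N^+$ and let $\Lambda$ be sufficiently large. There are ReLU networks $\phi:\mathbb R^d\to\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R^d$ such that $u=g\circ\phi$ satisfies:*

1. *if $m$ is even, $\operatorname{Lip}(u)\lesssim\Lambda$ and $\|u-\mathrm{id}\|_{L^p(I)}\lesssim\Lambda^{-\beta/p}$;*
2. *if $m$ is odd, $\operatorname{Lip}(u)\lesssim\Lambda^{1+3/t}$ and $\|u-\mathrm{id}\|_{L^p(I)}\lesssim\Lambda^{-\beta/p+2/t}$.*

*Proof of Theorems 2.2 and 2.3.* For bounded $\Lambda$, the constant $f(0)$ is an adequate approximant. Otherwise apply Theorem A.2 with $c\Lambda$ in place of $\Lambda$ if $m$ is even, and with $(c\Lambda)^{1/(1+3/t)}$ if $m$ is odd. For small $c$ and large $t=t(d,m,p,\eta)$, we get $\operatorname{Lip}(u)\le\Lambda/2$, and $\|u-\mathrm{id}\|_{L^p}$ has the order claimed in the theorems. Clipping the coordinates of $g$ to $[0,1]$ preserves both bounds.

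Put $\varepsilon=\Lambda^{-\beta/p}$. By the Arzelà–Ascoli theorem, mollification, and interpolation, there are finitely many piecewise linear $2$-Lipschitz functions $f_1,\dots,f_N$ such that $f-f(0)$ is uniformly $\varepsilon$-close to one of them for every $1$-Lipschitz $f$. Let $A$ bound all $|f_i|$ on $I$. Define

$$\phi_{\rm in}=\phi,\qquad\phi_{\rm out}(z,v)=\max_{1\le i\le N}\big(f_i(g(z))-2A|v-i|\big).$$

Every continuous piecewise linear map with finitely many pieces is a ReLU network (Arora et al., 2018), so $\phi_{\rm out}$ is one. For $b=f(0)$ and the appropriate $v=i$, we have $\phi_{v,b}=f_i\circ u+f(0)$. This function is $\Lambda$-Lipschitz and differs from $f(x)$ by at most $\varepsilon+|u(x)-x|$. ∎

## B Proof of Theorem A.2

### B.1 Sketch of proof

1. Draw a product $X$ of $J$ trees in $\mathbb R^m$. Define a code $\tau:I\to X$ and a decoder for it. This settles even $m$ (Steps 1–3).
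2. For odd $m$, introduce $t$ generations of nested cubes $Q$. Displace the sets $\tau(Q)$ into nested tubes that are disjoint within each generation (Steps 4–5).
3. Decode by detecting which tubes contain the code. The decoder is nearly constant well inside a thin tube, so the code may move fast there (Steps 6–8).

The following lemma lets us work with Lipschitz maps and a convenient metric.

**Lemma B.1.** *Let $M\subseteq\mathbb R^m$ be open and carry a smooth Riemannian metric. Let $\phi:I\to M$ and $g:M\to\mathbb R^d$ be locally Lipschitz, with $\operatorname{lip}\phi(x)\cdot\operatorname{lip}g(\phi(x))\le\Lambda$ on $I$. Then $g\circ\phi$ is a uniform limit of $2\Lambda$-Lipschitz compositions $\tilde g\circ\tilde\phi$ of ReLU networks $\tilde\phi:\mathbb R^d\to\mathbb R^m$ and $\tilde g:\mathbb R^m\to\mathbb R^d$.*

*Proof.* Extend $\phi$ by projecting onto $I$. For $x\in I$, give $\mathbb R^m$ the constant norm defined by the metric at $\phi(x)$. There are closed balls $U$ around $x$ and $V\subset M$ around $\phi(x)$, with $\phi(U)\subset\operatorname{int}V$, such that the Lipschitz constants of $\phi$ near $U$ and of $g$ near $V$ have product less than $2\Lambda$. Cover $I$ by the interiors of finitely many such $U$.

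Cut both maps off outside neighborhoods of these balls, mollify them, and interpolate linearly on fine uniform triangulations. Mollification does not increase the relevant Lipschitz constants, and the interpolants of a smooth map converge in $W^{1,\infty}$. The finitely many strict conditions therefore persist. The composition is locally $2\Lambda$-Lipschitz on the convex set $I$, hence globally so. ∎

### B.2 Constructive proof

**Step 1: The feature space.** Fix $J$ orthonormal bases $(e_{i,j})_{j=1}^d$ of $\mathbb R^d$ such that any $J$ vectors, one from each basis, are linearly independent. A generic choice works. Given shifts $o_1,\dots,o_J\in[0,1]^d$, define the walls

$$W_{i,k}=\{x:\langle e_{i,j},x\rangle+o_{i,j}\in2^{-k}\mathbb Z\text{ for some }j\}.$$

They cut $\mathbb R^d$ into half-open cubes of level $k$. For an integer $n\ge2$, let $T_i$ be the tree whose vertices are a root and the cubes of levels $1,\dots,n$ that meet $I$, ordered by inclusion. Its edges have length one. Each vertex has at most $q$ children, for some $q=q(d)\ge3$.

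Draw $T_i$ in the hyperbolic half-plane $\mathbb H=\{(y_1,y_2):y_2>0\}$, which has metric $|dy|/y_2$. Give the root the number $0$, and give the children of a vertex numbered $j$ distinct numbers in $\{qj,\dots,qj+q-1\}$. Place the vertex of depth $k$ and number $j$ at $q^{-k}(j,1)$. Draw the edges as straight segments, with points of depth $\lambda$ at height $q^{-\lambda}$.

The edges do not cross. Up to dilations and horizontal translations, which are isometries, two edges at bounded distance form one of finitely many configurations. Hence each edge is a uniformly bi-Lipschitz copy of $[0,1]$, disjoint edges are at least $c$ apart, and a unit ball meets $O(1)$ edges.

Let

$$M=\mathbb H^J\times\mathbb R^{m-2J},\qquad X=T_1\times\dots\times T_J\times\{0\}\subset M,$$

and let $\mathsf d$ be the product Riemannian distance. The preceding paragraph gives

$$\#\mathcal S\lesssim(s'/s)^J\quad\text{if }\mathcal S\subset X\cap B(z,s')\text{ is }s\text{-separated and }s\le s'\lesssim1.\tag{4}$$

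For $z\in M$, write the smallest of its $J$ heights as $q^{-\lambda}$, truncate $\lambda$ to $[0,n]$, and set $r(z)=2^{-\lambda}$. Then $\log r$ is $C$-Lipschitz. If $J=0$, then $X$ is a point and we set $r\equiv1$.

**Step 2: The tree code and its decoder.** Let $\theta(r,x)>0$ be $1$-Lipschitz in $x$ and nondecreasing in $r$, with $\theta(r,x)/r$ nonincreasing in $r$. It will be specified later. Define

$$\lambda_i(x)=\min\Big\{n,\ \min_{1\le k\le n}\Big(k-1+\frac{\operatorname{dist}(x,W_{i,k})}{\theta(2^{-k},x)}\Big)\Big\}.$$

Let $\tau_i(x)$ be the point at depth $\lambda_i(x)$ on the path from the root to the level-$n$ cube containing $x$. Put $\tau=(\tau_1,\dots,\tau_J,0)$ and $r_x=r(\tau(x))$.

Suppose the paths of $x$ and $x'$ first differ at level $k$. The segment between $x$ and $x'$ meets $W_{i,k}$ at some $y$, and $\lambda_i(y)\le k-1$. So the tree distance from $\tau_i(x)$ to $\tau_i(x')$ is at most $|\lambda_i(x)-\lambda_i(y)|+|\lambda_i(y)-\lambda_i(x')|$. It follows that $\operatorname{lip}\tau_i\lesssim\operatorname{lip}\lambda_i$.

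A term that attains the minimum defining $\lambda_i(x)$ has $2^{-k}\ge r_x/2$, and its quotient is at most $n$. Thus

$$\operatorname{lip}\tau(x)\lesssim n/\theta(r_x,x).\tag{5}$$

The factor $n$ can be omitted if $\theta$ does not depend on $x$.

Let $1\le k\le n$. If $r_x>2^{-k}$, then for each $i$ some $k'\le k$ satisfies $\operatorname{dist}(x,W_{i,k'})<k\,\theta(2^{-k'},x)$. For independent uniform shifts, $\mathbb P(\operatorname{dist}(x,W_{i,k'})<a)\le2d\,2^{k'}a$. Hence

$$\mathbb P(r_x>2^{-k})\le\big(2d\,k^2\,2^k\theta(2^{-k},x)\big)^J.\tag{6}$$

There is a constant $c_0>0$ such that

$$\mathsf d(\tau(x),\tau(x'))\le4c_0\quad\Longrightarrow\quad|x-x'|\lesssim r_x.\tag{7}$$

Indeed, $\tau_i(x)$ and $\tau_i(x')$ then lie on equal or adjacent edges, so the two paths agree down to depth $\lambda_i(x)-2$. Apply this with the $i$ that maximizes $\lambda_i(x)$.

Choose points $x_a\in I$ whose codes form a maximal $c_0$-separated subset of $\tau(I)$. Set

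$$\psi_a(z)=\big(3c_0-\mathsf d(z,\tau(x_a))\big)_+,\qquad g_0=\frac{\sum_a\psi_a\,x_a}{\max\{c_0/2,\ \sum_a\psi_a\}} .$$

Suppose $\mathsf d(z,\tau(x))\le c_0$. Then $\sum_a\psi_a(z)\ge c_0$. Only $O(1)$ terms are nonzero near $z$, and by (7) they all have $|x_a-x|\lesssim r_x$. Therefore

$$|g_0(z)-x|+\operatorname{lip}g_0(z)\lesssim r(z)\qquad\text{whenever }\mathsf d(z,\tau(x))\le c_0.\tag{8}$$

**Step 3: Even $m$.** Take $\theta(r,x)=r/\Lambda$, and take $n$ with $2^{-np}\le\Lambda^{-J}$. By (5) and (8), $\operatorname{lip}\tau(x)\cdot\operatorname{lip}g_0(\tau(x))\lesssim\Lambda$. By (6) and (8),

$$\mathbb E\int_I|g_0(\tau(x))-x|^p\,dx\lesssim2^{-np}+\sum_{k=1}^n2^{-kp}(k^2/\Lambda)^J\lesssim\Lambda^{-J}.$$

Fix shifts that achieve this bound and apply Lemma B.1. This proves part 1.

**Step 4: Parameters for odd $m$.** From now on $m=2J+1$. Set

$$\gamma=\frac{d-J}{J+1}>1,\qquad h=\Lambda^{-1/(p+d-J-1)}\le\tfrac14,\qquad w=h^{p+J\gamma}.$$

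Direct computation gives

$$w\le h^{p+J},\qquad w\Lambda=h^{1-\gamma}\ge1,\qquad w^{J+1}=h^{p+J}\Lambda^{-J}=\Lambda^{-\beta}.\tag{9}$$

Let $n$ be the least integer with $2^{-n}\le w^{J+1}$, so that $n\asymp\log\Lambda$. Let $K=\lceil w^{-1/t}\rceil$ and $s_l=K^{-l}$ for $0\le l\le t$. Then $2\le K\le2\Lambda^{1/t}$ and $2^{-t}w\le s_t\le w$.

The *cubes of generation $l$* are the closed cubes of side $s_l$ in the standard subdivision of $I$. Let $V_l$ be the union of their boundaries. Define

$$\nu_l(x)=\min\Big\{1,\frac{\operatorname{dist}(x,V_l)}{ws_l}\Big\},\qquad\Theta(x)=\max_{1\le l\le t}\Big(\frac{2ws_l}{h}-\operatorname{dist}(x,V_l)\Big)_+,$$

$$\rho(r)=\min\{r,\max\{hr,w\}\},\qquad\theta(r,x)=\frac{\rho(r)}\Lambda+\min\{wr,\Theta(x)\}.$$

This $\theta$ meets the requirements of Step 2, and $\theta(r,x)\le2wr$. Let $\tau$ be the resulting code. The shifts remain arbitrary until Step 8. Finally, put

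$$\delta_l(z)=\min\{1,s_l/r(z)\}^\gamma .$$

Then $\delta_l\le\delta_{l-1}\le1$, and $\log\delta_l$ is $C$-Lipschitz.

**Lemma B.2.** *Let $z\in X$, let $C_0$ be a constant, and let $P$ be a cube of generation $l-1$. The number of children $Q$ of $P$ for which $\tau(Q)$ meets $B(z,C_0)$ is $\lesssim n^J(\delta_{l-1}(z)/\delta_l(z))^{J+1}$.*

*Proof.* Write $r=r(z)$ and $Y=\tau^{-1}(B(z,C_0))$. On $Y$ we have $r_x\asymp r$. By (4) and (7), $Y$ is a union of $O(1)$ sets of diameter $\lesssim r$. If $r\le C's_l$ for a large constant $C'$, then $Y$ meets $O(1)$ children and we are done.

Otherwise $r_x>2^{-n}$ on $Y$, because $2^{-n}\le w\lesssim s_l$. So for $x\in Y$ and every $i$, the minimum defining $\lambda_i(x)$ is attained at some $k$ with $2^{-k}\gtrsim r$. For this $k$,

$$\operatorname{dist}(x,W_{i,k})\le2nw\lesssim ns_l .$$

The walls are nested, so we may use a single level $k$ with $2^{-k}\asymp r$. For each $i$, only $O(1)$ hyperplanes of $W_{i,k}$ are nearest to some point of $Y$. By the choice of bases, $Y$ lies within $O(ns_l)$ of $O(1)$ affine subspaces of dimension $d-J$. The number of children that $Y\cap P$ meets is therefore

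$$\lesssim n^J\big(\min\{r,s_{l-1}\}/s_l\big)^{d-J}=n^J\big(\delta_{l-1}(z)/\delta_l(z)\big)^{J+1}.\qquad∎$$

**Step 5: Construct the inner-function.** For $z\in M$ and $\xi\in\mathbb R^m$ with $|\xi|\le\frac12$, define $z\oplus\xi$ by

$$(y_1,y_2)\oplus(\xi_1,\xi_2)=(y_1+y_2\xi_1,\ y_2+y_2\xi_2)$$

in each factor $\mathbb H$, and by addition in the last factor. From the form of the metric,

$$\mathsf d(z\oplus\xi,z\oplus\xi')\asymp|\xi-\xi'|,\qquad\mathsf d(z\oplus\xi,z'\oplus\xi)\asymp\mathsf d(z,z').\tag{10}$$

The next proposition is proved in Section B.3.

**Proposition B.3.** *Let $\alpha>0$ be a sufficiently small constant, and put $\mu_0=\alpha$. There are numbers $\mu_l$ with $n^{-C}\lesssim\mu_l\le\alpha\mu_{l-1}$, and maps $\Xi_Q:M\to\mathbb R^m$ for the cubes $Q$ of generations $l=1,\dots,t$, with the following properties.*

*(a) $\Xi_Q$ is $\alpha$-Lipschitz, and $|\Xi_Q|\le\alpha\mu_{l-1}\delta_{l-1}$.*

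*(b) Summing over cubes $P$ of generation at least $1$, define*

$$L_Q(z)=z\oplus\sum_{P\supseteq Q}\Xi_P(z),\qquad D_Q(z)=\frac{\mathsf d\big(z,L_Q(\tau(Q))\big)}{\mu_l\,\delta_l(z)} .$$

*Then the tubes $U_Q=\{D_Q\le3\}$ of distinct children of the same cube are disjoint.*

Let $Q_l(x)$ be a cube of generation $l$ containing $x$. It is unique when $\nu_l(x)>0$. Define

$$\phi(x)=\tau(x)\oplus\sum_{l=1}^t\nu_l(x)\,\Xi_{Q_l(x)}(\tau(x)).$$

The $l$-th term vanishes on $V_l$, so $\phi$ is continuous. Since $\delta_{l-1}\le s_{l-1}/r$, estimates (5), (10), and (a) give

$$\operatorname{lip}\phi(x)\lesssim\frac n{\theta(r_x,x)}+\frac K{wr_x}.\tag{11}$$

The point $\phi(x)$ lies within $C\alpha$ of $\tau(x)$, and $U_Q$ lies within $C\alpha$ of $\tau(Q)$. Here and in the rest of this step, $C$ is independent of $\alpha$. Choose $\alpha$ so small that these distances are at most $c_0$, and that $r$ and all $\delta_l$ change by at most a factor $2$ over them. After decreasing $\alpha$ further, (a) and (10) give two facts.

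- If $Q$ is a child of $P\ne I$, then $D_P\le C\alpha\le1$ on $U_Q$. Thus the tubes are nested, and all tubes of one generation are disjoint.
- If $\nu_1(x)=\dots=\nu_l(x)=1$, then
$$D_{Q_l(x)}(\phi(x))\le C\alpha\le1,\tag{12}$$
because the remaining displacements have total size at most $t\alpha\mu_l\delta_l(\tau(x))$.

**Step 6: Construct the decoder.** Let $x_Q$ be the center of $Q$, and let $\chi_Q=\min\{1,(3-D_Q)_+\}$. Let $\omega$ be the trapezoid function that equals $1$ on $[2h,1]$ and vanishes outside $(h,2)$. The functions $\omega_l(z)=\omega(s_l/r(z))$ are $C$-Lipschitz, since $\log r$ is. Starting from the map $g_0$ of Step 2, define

$$g_l=g_{l-1}+\omega_l\sum_{Q\text{ of generation }l}\chi_Q\cdot(x_Q-g_{l-1}),\qquad g=g_t .$$

Call $Q$ *active* at $z$ if $z\in U_Q$ and $h\le s_l/r(z)\le2$. At most one cube of each generation is active. If none of generation $l$ is, then $g_l=g_{l-1}$ near $z$.

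An active cube satisfies $|x_Q-g_0(z)|\lesssim r(z)$ by (8). Each $g_l(z)$ is a convex combination of $g_0(z)$ and centers of active cubes, so $|g_l-g_0|\lesssim r$. In particular,

$$|g(\phi(x))-x|\lesssim r_x\qquad\text{for all }x\in I.\tag{13}$$

Fix $x$, and write $z=\phi(x)$ and $r=r(z)\asymp r_x$. We claim that a cube $Q$ of generation $l$ that is active at $z$ satisfies $|x_Q-g_{l-1}(z)|\lesssim s_{l-1}$. If $s_{l-1}\ge r$, this follows from the previous paragraph. Otherwise $l\ge2$ and $2h\le s_{l-1}/r\le1$. The parent $P$ then has $\omega_{l-1}(z)=\chi_P(z)=1$, so $g_{l-1}(z)=x_P$, and the claim follows.

For an active cube, $\operatorname{lip}(\omega_l\chi_Q)(z)\lesssim1/(\mu_l\delta_l(z))$. Also $s_l/\delta_l(z)\lesssim rh^{1-\gamma}=rw\Lambda$. Induction on $l$, starting from (8), now gives

$$\operatorname{lip}g(z)\lesssim n^CK\,rw\Lambda.\tag{14}$$

Call $x$ *clear* if $\nu_l(x)=1$ for every $l\ge1$ with $s_l\ge hr$. For clear $x$ we have the stronger bound

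$$\operatorname{lip}g(z)+|g(z)-x|\lesssim K\rho(r).\tag{15}$$

To prove it, note that if $s_l\ge hr$, then $\chi_{Q_l(x)}\equiv1$ near $z$ by (12). If $s_l<hr$, then $\omega_l\equiv0$ near $z$. So near $z$ the recursion reads

$$g_l=g_{l-1}+\omega_l\,(x_{Q_l(x)}-g_{l-1}),$$

and its weights are $C$-Lipschitz. Hence the left side of (15) is $\lesssim r$.

Let $l\in\{0,\dots,t\}$ be the largest index with $s_l\ge4hr$. Then $s_l\le\max\{4Khr,w\}$. If $s_l<r$, then $\omega_l\equiv1$ near $z$, so $g_l$ is constant there. All centers used from generation $l$ onward lie within $\sqrt d\,s_l$ of $x$, so the left side of (15) is $\lesssim s_l$. In either case it is $\lesssim\min\{r,s_l\}\le4K\rho(r)$.

**Step 7: Estimate the slope.** If $x$ is not clear, then $\operatorname{dist}(x,V_l)<ws_l$ for some $l$ with $s_l\ge hr$. Thus $\Theta(x)\ge ws_l/h\ge wr$, and so $\theta(r_x,x)\gtrsim wr$. By (11) and (14),

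$$\operatorname{lip}\phi(x)\cdot\operatorname{lip}g(z)\lesssim\frac{nK}{wr}\cdot n^CKrw\Lambda=n^{C+1}K^2\Lambda .$$

If $x$ is clear, then (11), (15), and (9) give

$$\operatorname{lip}\phi(x)\cdot\operatorname{lip}g(z)\lesssim\Big(\frac{n\Lambda}{\rho(r)}+\frac K{wr}\Big)K\rho(r)\lesssim nK^2\Lambda .$$

Both bounds are $\lesssim\Lambda^{1+3/t}$.

**Step 8: Estimate the error.** Define

$$Z_1=\{x\in I:\nu_l(x)<1\text{ for some }l\ge1\},\qquad Z_2=\{x\in I:\Theta(x)>0\}.$$

These sets do not depend on the shifts. They satisfy $Z_1\subseteq Z_2$, and their measures are $\lesssim w$ and $\lesssim w/h$ respectively.

Let $\bar e(x)=r_x$ on $Z_1$ and $\bar e(x)=\rho(r_x)$ elsewhere. Points outside $Z_1$ are clear, so (13) and (15) give $|g(\phi(x))-x|\lesssim K\bar e(x)$.

We bound $\mathbb E\int_I\bar e^{\,p}$ over random shifts. The event $r_x=2^{-n}$ contributes at most $2^{-np}\le w^{J+1}$. For $1\le k\le n$, use (6) on the event $2^{-k}<r_x\le2^{1-k}$. Up to a factor $Cn^{2J}$, its contributions are as follows.

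- On $Z_1$ we have $\bar e\le1$ and $2^k\theta(2^{-k},x)\le2w$. The contribution is at most $w^{J+1}$.
- On $Z_2\setminus Z_1$ we have $\bar e\le h$. The contribution is at most $(w/h)\,h^pw^J\le w^{J+1}$, since $p\ge1$.
- Outside $Z_2$, write $\rho_k=\rho(2^{-k})$. The contribution is at most $\rho_k^p(2^k\rho_k)^J\Lambda^{-J}$. Either $\rho_k=h2^{-k}$, or else $\rho_k\le w\le h^{p+J}$ and $2^k\rho_k\le1$. In both cases this is at most $h^{p+J}\Lambda^{-J}=w^{J+1}$.

Hence some choice of shifts gives $\int_I\bar e^{\,p}\lesssim n^{2J+1}\Lambda^{-\beta}$. For these shifts,

$$\|g\circ\phi-\mathrm{id}\|_{L^p(I)}\lesssim Kn^{2J+1}\Lambda^{-\beta/p}\lesssim\Lambda^{-\beta/p+2/t}.$$

Lemma B.1 now gives part 2. ∎

### B.3 Proof of Proposition B.3

We use the local lemma of Erdős and Lovász (1975) in the following form. Consider finitely many events determined by independent random variables. Suppose each has probability at most $\pi$ and shares variables with at most $G\ge1$ others. If $4\pi G\le1$, then with positive probability none occurs.

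Assume the generations before $l$ have been treated. Fix a cube $P$ of generation $l-1$. Let $F$ be the sum of the maps $\Xi$ over $P$ and its ancestors, with $F=0$ if $l=1$. Write $\delta=\delta_l$ and $\bar\delta=\delta_{l-1}$.

**Step 1: The form of the displacement.** Since $\delta\le1$ and $\log\delta$ is $C$-Lipschitz, a maximal packing gives a finite set $\mathcal N\subset X$ with two properties. The balls $B_a=B(a,\delta(a))$, $a\in\mathcal N$, cover $X$. Distinct $a,a'\in\mathcal N$ satisfy $\mathsf d(a,a')\gtrsim\delta(a)$.

The functions $\varphi_a(z)=(2\delta(a)-\mathsf d(z,a))_+$ have boundedly overlapping supports. They satisfy $\sum_a\varphi_a\lesssim\delta$, and $\varphi_a\ge\delta(a)$ on $B_a$. For each child $Q$ of $P$, put

$$\Xi_Q=\kappa\Big(\bar\delta\,\xi_Q+\sum_{a\in\mathcal N}\varphi_a\,\zeta_{Q,a}\Big),\qquad\kappa=c\,\alpha\mu_{l-1},$$

where $\xi_Q$ and $\zeta_{Q,a}$ lie in the unit ball of $\mathbb R^m$. For small $c$, property (a) holds for every choice of these vectors.

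Let $L_Q^*(z)=z\oplus(F(z)+\kappa\bar\delta(z)\xi_Q)$. All displacements involved have size and Lipschitz constant at most $t\alpha$. By (10), for small $\alpha$ the maps $L_Q$, $L_Q^*$, and $z\mapsto z\oplus F(z)$ are uniformly bi-Lipschitz.

A *patch* is a pair $(Q,a)$ with $B_a\cap\tau(Q)\ne\emptyset$. There are at most $2^{Cn}$ patches, because $K$, $1/\min\delta$, and the number of edges of each $T_i$ are at most $2^{Cn}$. Call two patches $(Q,a)$ and $(Q',a')$ with $Q\ne Q'$ *rivals* if

$$\mathsf d\big(L_Q^*(a),L_{Q'}^*(a')\big)\le C_1\min\{\delta(a),\delta(a')\}.$$

For $z\in B_a$ we have $\mathsf d(L_Q(z),L_Q^*(a))\lesssim\delta(a)$. We can therefore fix the constant $C_1$ so that, for every choice of the vectors $\zeta$, patches of different children that are not rivals satisfy

$$\mathsf d\big(L_Q(B_a),L_{Q'}(B_{a'})\big)>\delta(a).\tag{16}$$

**Step 2: Choose the $\xi_Q$ so that each patch has few rivals.** Take these vectors independent and uniform. Fix a patch $(Q,a)$, condition on $\xi_Q$, and let $N=\bar\delta(a)/\delta(a)$.

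Since $z\mapsto z\oplus F(z)$ is bi-Lipschitz, a rival $(Q',a')$ must have $\mathsf d(a,a')\lesssim\bar\delta(a)$. By (4) there are $O(N^J)$ candidates for $a'$. By Lemma B.2 there are $O(n^JN^{J+1})$ candidates for $Q'$. By (10), each candidate pair is a rival with probability $\lesssim(\kappa N)^{-m}$.

Let $Z$ be the number of children $Q'$ that supply a rival. Since $m=2J+1$,

$$\mathbb EZ\lesssim n^JN^{2J+1}(\kappa N)^{-m}=n^J\kappa^{-m}.$$

Conditionally on $\xi_Q$, the variable $Z$ is a sum of independent indicators. Hence $\mathbb Ee^Z\le e^{2\mathbb EZ}$, and $\mathbb P(Z\ge2\mathbb EZ+y)\le e^{-y}$. Each $Q'$ supplies $O(1)$ rivals, because $L_{Q'}^*$ is bi-Lipschitz. Take $y=C'n$ and a union bound over all patches. This gives vectors $\xi_Q$ for which every patch has at most

$$G=Cn^{J+1}\kappa^{-m}$$

rivals. Fix these vectors.

**Step 3: Choose the $\zeta_{Q,a}$ to separate rivals.** Take these vectors independent and uniform, and let $0<\epsilon\le1$. For each ordered pair of rivals, consider the event

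$$\mathsf d\big(L_Q(X\cap B_a),\,L_{Q'}(X\cap B_{a'})\big)\le\epsilon\,\delta(a).\tag{17}$$

By (4), the sets $X\cap B_a$ and $X\cap B_{a'}$ have fixed $\epsilon\delta(a)$-nets with $O(\epsilon^{-J})$ points each. If (17) occurs, then some pair of net points has images within $C\epsilon\delta(a)$.

For one such pair, condition on all variables except $\zeta_{Q,a}$. The coefficient of $\zeta_{Q,a}$ is at least $\kappa\delta(a)$, so by (10) the probability is $\lesssim(\epsilon/\kappa)^m$. Thus (17) has probability

$$\lesssim\epsilon^{-2J}(\epsilon/\kappa)^m=\epsilon\,\kappa^{-m}.$$

Each event involves $O(1)$ variables, and each variable appears in $O(G)$ events. For $\epsilon=c\kappa^m/G$, the local lemma gives a choice for which none of the events (17) occurs.

**Step 4: Conclude.** Set $\mu_l=c'\epsilon$ for a small constant $c'$. This number does not depend on $P$. Suppose $y\in U_Q\cap U_{Q'}$ for distinct children $Q,Q'$. Then there are patches $(Q,a)$ and $(Q',a')$, and points $z\in\tau(Q)\cap B_a$ and $z'\in\tau(Q')\cap B_{a'}$, with

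$$\mathsf d\big(L_Q(z),L_{Q'}(z')\big)\le6\mu_l\,\delta(y)\le\epsilon\,\delta(a).$$

Step 3 excludes this for rivals, and (16) excludes it for all other pairs. This proves (b).

Finally, $\mu_l\le\kappa\le\alpha\mu_{l-1}$ and $\mu_l\gtrsim n^{-J-1}\mu_{l-1}^{2m}$. Since $t$ is fixed, induction gives $\mu_l\gtrsim n^{-C}$ for all $l\le t$. ∎
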